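# Minimax Goodness-of-fit Testing for Many Single-index Models: The Cost of the Unknown Directions

Claude

*Autonomous unpublished manuscript*

**Abstract** Tchiekre, Pouet and Yodé proposed the rate $(n^{-1}\sqrt{\log(1/\alpha)})^{2\beta/(4\beta+d)}$ for testing at level $\alpha$ that a $\beta$-Hölder function of $d$ variables is single-index. It is also the rate for a simple null hypothesis. We determine how far this agreement extends when $K$ responses are tested together, each with its own direction and link. We work on a ball, with Gaussian noise, and put $\kappa\asymp K/\log(1/\alpha)$ and $M_n=n^{2(d-1)/(4\beta+1)}$. In the white noise model the agreement ends when $\kappa$ reaches $M_n$, up to an explicit logarithm. The rate then stays at $(n^{-1}\sqrt{\log n})^{2\beta/(4\beta+1)}$ up to $\kappa=M_n^{2-\epsilon}$, and it is $(n\kappa^{1/4})^{-2\beta/(4\beta+d)}$ for $\kappa\ge M_n^2$. The lower bounds also hold for regression on a regular grid, and they are attained when the grid is fine enough. For $\beta\le1$ and fixed level, we deduce the exact white noise rate for testing a single-index model whose direction and link vary with $q$ further covariates. The last regime is attained by a statistic of degree four, built on a stability inequality for the quadratic equations that characterize single-index functions.

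**Keywords** Single-index Model, Minimax Hypothesis Testing, Incidental Parameters, Lower Bounds, Ridge Functions, Hankel Matrices

## 1 Introduction

A regression function is single-index if it has the form $f(\theta\cdot x)$. Fan and Li [8], Stute and Zhu [21] and Maistre and Patilea [17] constructed tests of this hypothesis, and Chen and Van Keilegom [3] allowed a fixed number of responses. Comminges and Dalalyan [6] obtained sharp minimax results for a prescribed direction, with separation measured by a quadratic functional. For an unknown direction, Tchiekre, Pouet and Yodé [22] gave the lower bound $(n^{-1}\sqrt{\log(e^4/\alpha)})^{2\beta/(4\beta+d)}$, and an upper bound for $d=3$ and $3/4\le\beta<1$. This is the rate of Ingster [10] for a simple null hypothesis. See Guerre and Lavergne [9] for parametric null hypotheses and Kim [12] for the dependence on the level.

These results suggest that the unknown direction costs nothing. We show where this ceases to be true. It is natural to let the direction change from one response to another, or with a categorical or continuous covariate, as in Chiaromonte, Cook and Li [4] and Li, Tan, Wen and Yu [15]. The directions are then incidental parameters in the sense of Neyman and Scott [20]. Juditsky and Nemirovski [11] showed that shape constraints can be harder to test than simple hypotheses, but we know of no minimax result for the present problem.

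Let $d\ge2$ and $\mathcal X=[-1,1]^d$. We observe $K$ responses, either in the regression model
$$Y_{ij}=g_i(X_j)+\varepsilon_{ij},\qquad i\le K,\ j\le n,\tag{R}$$
or in the white noise model
$$dY_i(x)=g_i(x)\,dx+n^{-1/2}dW_i(x),\qquad i\le K,\ x\in\mathcal X.\tag{W}$$
In (R), $n^{1/d}$ is an integer, the $X_j$ are the centres of the $n$ congruent subcubes of $\mathcal X$, and the errors are independent standard Gaussian variables. In (W), the $W_i$ are independent Brownian sheets. We assume throughout:

$(\mathcal H)$ Each $g_i$ belongs to $\Sigma_d(\beta,L)$, where $\beta=m+\tau$, $m\ge0$ is an integer and $\tau\in(0,1]$. This is the class of continuous functions on $\mathcal X$, bounded by $L$, whose $m$-th derivative along each line parallel to an axis is $\tau$-Hölder with constant $L$.

Sections 2 and 3 describe the problem and the tests. Section 4 contains the main results and Section 5 the tools. Sections 6 and 7 give the proofs.

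## 2 Hypothesis testing problem

### 2.1 Formulation of the problem

Let $S$ be the unit ball and $\Theta$ the unit sphere of $\mathbb R^d$. Unless otherwise indicated, norms of functions are those of $L^2(S)$. For $\theta\in\Theta$, let $V_\theta\subset L^2(S)$ be the space of functions of $\theta\cdot x$, with orthogonal projector $P_\theta$. As in [22, (2.2)], the distance to the single-index model is
$$\delta(g)=\min_{\theta\in\Theta}\|g-P_\theta g\|.$$
The minimum exists because rotations act continuously on $L^2(S)$. We test
$$(H_0):\ \delta(g_1)=\dots=\delta(g_K)=0\qquad\text{against}\qquad(H_1):\ \frac1K\sum_{i=1}^K\delta(g_i)^2\ge\rho^2 .$$

### 2.2 Minimax framework

**Definition 2.1.** *For $0<\alpha\le1/4$, the minimax separation $\rho^*$ is the infimum of the $\rho$ for which some test, possibly randomized, has first-type error at most $\alpha$ and second-type error at most $1/4$, uniformly under $(\mathcal H)$.*

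Both $K$ and $\alpha$ may depend on $n$. Put
$$t=\lceil\log(e^4/\alpha)\rceil,\qquad\kappa=K/t,\qquad M_n=n^{2(d-1)/(4\beta+1)},$$
$$\varphi_n=\max\Big\{(n\kappa)^{-1/2},\ (n\sqrt\kappa)^{-\frac{2\beta}{4\beta+d}}\Big\},\qquad
\psi_n=\begin{cases}\big(n^{-1}\sqrt{\log(eM_n^2/\kappa)}\big)^{\frac{2\beta}{4\beta+1}},&\kappa\le M_n^2,\\[3pt](n\kappa^{1/4})^{-\frac{2\beta}{4\beta+d}},&\kappa\ge M_n^2.\end{cases}$$
Let $\eta_n=n^{-\beta/d}$ in (R) and $\eta_n=0$ in (W). The positive constants $c,C$ may change from line to line. They depend only on $d,\beta,L$ and on constants fixed in the statement at hand.

## 3 Test procedure

Let $N$ be a large integer. Let $\mathcal P_N\subset L^2(S)$ be the space of polynomials of degree at most $N$, with dimension $D\asymp N^d$ and orthogonal projector $\Pi_N$. Jackson's theorem [7], applied with de la Vallée Poussin means in each coordinate in turn, gives $\|g-\Pi_Ng\|\le CN^{-\beta}$ on $\Sigma_d(\beta,L)$.

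The average of a monomial of degree $j$ in $x_2,\dots,x_d$ over a section of $S$ with $x_1$ fixed is zero for odd $j$, and a multiple of $(1-x_1^2)^{j/2}$ for even $j$. Hence $P_\theta$ preserves $\mathcal P_N$, commutes with $\Pi_N$, and has rank $N+1$ on $\mathcal P_N$.

We first convert the data into independent vectors
$$Z_i^{(r)}=\mu_i+\xi_i^{(r)},\quad r=0,\dots,5,\qquad\mu_i=c_0\sqrt n\,\Pi_N\tilde g_i,\qquad\|\tilde g_i-g_i\|\le C\eta_n,\tag{3.1}$$
where the $\xi_i^{(r)}$ are standard Gaussian in $\mathcal P_N$.

In (W), one such vector is obtained by projection. In (R), let $\mathcal I$ be the tensor product of the univariate operators that interpolate, on each grid interval, at $m+1$ consecutive nodes including its centre. Taylor's formula in each coordinate gives $\|\mathcal Ig_i-g_i\|_\infty\le C\eta_n$. Also $\|\mathcal Iy\|^2\le Cn^{-1}\sum_jy_j^2$. Thus a constant multiple of $\sqrt n\,\Pi_N\mathcal IY_i$ has covariance at most the identity, and we add independent Gaussian noise to reach the identity. In both models, six copies are then obtained by appending five independent standard Gaussian vectors and applying an orthogonal $6\times6$ matrix with constant first column.

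Write $\delta_i=\delta(\mu_i)$. The preceding facts give $\|\mu_i\|\le C\sqrt n$ and
$$|\delta_i-c_0\sqrt n\,\delta(g_i)|\le C\sqrt n(N^{-\beta}+\eta_n),\qquad\delta_i\le C\sqrt n\,\eta_n\ \text{ under }(H_0).\tag{3.2}$$

**The quadratic test.** Put $\ell=\log(nN)$ and $A=nN^{-2\beta}$. Let $\Theta_0$ be an $(nN)^{-1}$-net of $\Theta$ with $\log|\Theta_0|\le C\ell$. Let $\hat\theta_i$ minimize $\|(I-P_\theta)Z_i^{(0)}\|$ over $\Theta_0$, and define
$$T_i=\|(I-P_{\hat\theta_i})Z_i^{(1)}\|^2-(D-N-1),\qquad\phi^{(2)}=1\Big\{\sum_iT_i>C_1KA\Big\}.$$

**The quartic test.** The bias of $T_i$ does not decrease when we average over responses. For large $K$ we therefore need a statistic that is exactly centred when $\delta_i=0$.

Let $\mathcal J\subset L^2(S\times S)$ be the closed linear span of the products $f\otimes g$ with $f,g$ in a common space $V_\theta$. Let $B(f,g)$ be the projection of $(f\otimes g+g\otimes f)/2$ on $\mathcal J^\perp$. The map $B$ is symmetric and bilinear, it is a contraction on the tensor product, and $B(g,g)=0$ whenever $\delta(g)=0$. Put
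$$s=D^{1/4},\qquad\hat\mu_i=P_{\hat\theta_i}Z_i^{(0)},\qquad\Lambda_i=B(\hat\mu_i,\cdot)|_{\mathcal P_N},\qquad G_i=(s^2I+\Lambda_i\Lambda_i^*)^{-1/2},$$
$$H_i=\big\langle G_iB(Z_i^{(2)},Z_i^{(3)}),\ G_iB(Z_i^{(4)},Z_i^{(5)})\big\rangle .$$
The operator $G_i$ prevents a strong single-index signal from inflating the variance.

For $\kappa\ge1$, let $\lambda=c_3/\sqrt{D\kappa}$ and $\operatorname{clip}(x)=\max(-1,\min(x,1))$. The test $\phi^{(4)}$ rejects if
$$\max_{|J|=t}\sum_{i\in J}T_i>C_2t\sqrt{D\kappa}\qquad\text{or}\qquad\sum_{i=1}^K\operatorname{clip}(\lambda H_i)>C_3t.\tag{3.3}$$
The constants $C_1,C_2,C_3,c_3$ are chosen in the proofs.

## 4 Main results

In the first two theorems, $d\ge2$ and $\beta,L>0$ are arbitrary, and the model is (R) or (W). We assume $\min(n,n\kappa)\ge n_0$ for a sufficiently large $n_0=n_0(d,\beta,L)$.

**Theorem 4.1.** *We have $\rho^*\ge c\max(\varphi_n,\psi_n,\eta_n)$.*

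**Theorem 4.2.** *For a suitable $N$, both errors are at most $\alpha$ in each of the following cases.*

1. *The test is $\phi^{(2)}$ and $\rho\ge C\max\{\varphi_n,\ (n^{-1}\sqrt{\log n})^{2\beta/(4\beta+1)},\ \eta_n\}$.*
2. *The test is $\phi^{(4)}$, $\kappa\ge M_n^2$, $\eta_n\le\psi_n\kappa^{-1/8}$ and $\rho\ge C\psi_n$.*

Let $\kappa_n=M_n(\log n)^{-(4\beta+d)/(4\beta+1)}$ and fix $\epsilon\in(0,1)$. In (W), the two theorems give the following rates, with constants that depend on $\epsilon$ in the third line.

| Range of $\kappa$ | Order of $\rho^*$ |
|---|---|
| $n_0/n\le\kappa\le n^{-d/(2\beta+d)}$ | $(n\kappa)^{-1/2}$ |
| $n^{-d/(2\beta+d)}\le\kappa\le\kappa_n$ | $(n\sqrt\kappa)^{-2\beta/(4\beta+d)}$ |
| $\kappa_n\le\kappa\le M_n^{2-\epsilon}$ | $(n^{-1}\sqrt{\log n})^{2\beta/(4\beta+1)}$ |
| $\kappa\ge M_n^2$ | $(n\kappa^{1/4})^{-2\beta/(4\beta+d)}$ |

**Remark 4.1.**

- The second line is the formula of [22] with $\log(e^4/\alpha)$ divided by $K$. In (W), we have $\rho^*=O(\varphi_n)$ if and only if $\kappa=O(\kappa_n)$.
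- In the third line, multiplying the number of responses by a power of $n$ does not improve the rate.
- For $M_n^{2-\epsilon}<\kappa<M_n^2$, our bounds differ by at most a factor $C(\log n)^{\beta/(4\beta+1)}$.
- In (R), the condition on $\eta_n$ in part 2 holds if $\kappa\le n^{4\beta/d-2}$, since $\psi_n\ge(n\kappa^{1/4})^{-1/2}$.

The same transitions occur for one regression function. Suppose that we observe
$$dY(x,z)=g(x,z)\,dx\,dz+n^{-1/2}dW(x,z),\qquad(x,z)\in\mathcal X\times[0,1]^q,$$
where $g$ satisfies $(\mathcal H)$ in all $d+q$ variables. We test that $\delta(g(\cdot,z))=0$ for every $z$, that is, $g(x,z)=f(\theta(z)\cdot x,z)$ for $x\in S$. The alternative is $\int\delta(g(\cdot,z))^2dz\ge\rho^2$.

**Theorem 4.3.** *Fix $d\ge2$, $q\ge1$, $0<\beta\le1$, $L>0$ and $0<\alpha\le1/4$. As $n\to\infty$, the minimax separation in this problem has the exact order*
$$r_n=\begin{cases}n^{-2\beta/(4\beta+d+q)},&q<d-1,\\(n^{-1}\sqrt{\log n})^{2\beta/(4\beta+2q+1)},&d-1\le q<2(d-1),\\n^{-2\beta/(4\beta+d+3q/2)},&q\ge2(d-1).\end{cases}$$

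Thus the usual testing rate in dimension $d+q$ is attainable exactly when $q\le d-2$.

## 5 Preliminary results

### 5.1 A stability inequality

**Proposition 5.1.** *For every real $g\in L^2(S)$,*
$$\delta(g)^2\le C_d\,\|B(g,g)\|=C_d\operatorname{dist}(g\otimes g,\mathcal J).$$

No smoothness is assumed, so the constant is the same on all the spaces $\mathcal P_N$. Christ [5] proved a result of a similar kind for nearly radial tensor squares, where the conclusion is closeness to a Gaussian function.

### 5.2 Behavior of the test statistics

The next two propositions concern the Gaussian vectors in (3.1), with arbitrary means satisfying $\|\mu_i\|\le C\sqrt n$. Put
$$F(k,x)=k(\sqrt{N\ell}+\ell)+\sqrt{kDx}+x.$$

**Proposition 5.2.** *Let $J$ be a set of $k$ responses and let $x\ge1$. With probability at least $1-8e^{-x}$,*
$$\frac12\sum_{i\in J}\delta_i^2-CF(k,x)\le\sum_{i\in J}T_i\le C\sum_{i\in J}\delta_i^2+CF(k,x).\tag{5.1}$$
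*For each $i$, with probability at least $1-4e^{-x}$,*
$$\|\hat\mu_i-\mu_i\|^2\le C(\delta_i^2+N+\ell+x).\tag{5.2}$$

**Proposition 5.3.** *Fix $C_0$, and suppose that $\kappa\ge1$ and $\ell\le C_0N$. The constants in (3.3) and a constant $C^*$ can be chosen so that the following hold.*

1. *The test $\phi^{(4)}$ rejects with probability at most $\alpha$ if, for every $i$,*
$$\delta_i^2\le C_0\sqrt D\quad\text{and}\quad\min\big\{\delta_i^2,\ \|B(\mu_i,\mu_i)\|^2/\sqrt D\big\}\le C_0\sqrt{D/\kappa}.\tag{5.3}$$
2. *It accepts with probability at most $\alpha$ if $K^{-1}\sum_i\delta_i^2\ge C^*\sqrt D\,\kappa^{-1/4}$.*

### 5.3 Least favorable priors

Let $\Omega$ be the counting measure of the grid in (R), or $\nu$ times Lebesgue measure in the white noise model with noise level $\nu^{-1/2}$. For one response, the likelihood ratios $\mathcal L_f$ with respect to the zero signal satisfy
$$\mathbb E_0\mathcal L_f\mathcal L_g=\exp\langle f,g\rangle_\Omega .\tag{5.4}$$

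**Proposition 5.4.** *There are constants $N_0(d)$ and $K_0$ with the following property. Fix $C_0$. Let $N\ge N_0$ and $\nu>0$ be real numbers such that every ball of radius $1/N$ has $\Omega$-measure at most $C_0\nu N^{-d}$. Put $A=\nu N^{-2\beta}$. Then $\rho^*\ge cN^{-\beta}$ under either of the conditions*

(a) $A\le C_0\big(\kappa^{-1}+\sqrt{N^d/\kappa}\big)$;

(b) $\kappa\ge K_0$ *and* $A^2\le C_0N\log(1+N^{d-1}/\sqrt\kappa)$.

*The priors are supported on smooth functions whose derivatives of order $j\le m+1$ are bounded by $c'N^{j-\beta}$. Here $c'>0$ may be prescribed, and $c$ then depends on it.*

## 6 Proofs of main results

### 6.1 Proof of Theorem 4.1

It suffices to treat the largest of the three terms. The term $\eta_n$ is handled in Section 7.4. If the largest term $r$ is $\varphi_n$ or $\psi_n$, take $N=r^{-1/\beta}$ and $\nu=n$. Then $N\ge N_0$. In (R) we also have $N\le n^{1/d}$, so the condition on $\Omega$ holds in both models.

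If $r=\varphi_n$, then $A$ equals $\kappa^{-1}$ or $\sqrt{N^d/\kappa}$, and (a) applies.

Suppose that $r=\psi_n>\varphi_n$. For large $n_0$ this forces $\kappa\ge K_0$. If $\kappa\le M_n^2$, put $u=\log(eM_n^2/\kappa)\ge1$. Then
$$A^2/N=u,\qquad N^{d-1}/\sqrt\kappa=e^{(u-1)/2}u^{-(d-1)/(4\beta+1)},$$
which gives (b). If $\kappa\ge M_n^2$, then $A^2/N=N^{d-1}/\sqrt\kappa\le1$, and (b) holds again. □

### 6.2 Proof of Theorem 4.2

Let $r$ be the maximum in part 1, or $\psi_n$ in part 2. Take $N=\lceil r^{-1/\beta}\rceil$, so that $A\asymp nr^2$. By (3.2) and Minkowski's inequality, under $(H_1)$ with $\rho\ge Cr$,
$$K^{-1}\sum_i\delta_i^2\ge c_0^2n\rho^2/4.\tag{6.1}$$

In part 1 we have $\ell\le C\log n$. The definition of $r$ shows that each of $\sqrt{N\ell}$, $\ell$, $\sqrt{D/\kappa}$ and $1/\kappa$ is at most $CA$. Thus $F(K,t)\le CKA$. Under $(H_0)$, (3.2) gives $\delta_i^2\le CA$. Apply (5.1) with $k=K$ and $x=t$, noting that $8e^{-t}\le\alpha$. Choosing first $C_1$ and then $\rho/r$ large proves part 1.

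In part 2 we have $N\ge n^{2/(4\beta+d)}$, so $\ell\le CN$. Moreover $A\asymp\sqrt D\,\kappa^{-1/4}$. Under $(H_0)$,
$$\delta_i^2\le Cn\eta_n^2\le CA\kappa^{-1/4}\le C\sqrt{D/\kappa}.$$
Proposition 5.3 and (6.1) complete the proof. □

### 6.3 Proof of Theorem 4.3

Take $N=\lceil r_n^{-1/\beta}\rceil$ and divide $[0,1]^q$ into $K=N^q$ cubes $z_i+[0,1/N]^q$. Put $\nu=n/K$ and $A=\nu N^{-2\beta}$. Then $\kappa\asymp N^q$ and $\ell\asymp\log N$. In the three cases, respectively,
$$A\asymp N^{(d-q)/2}\asymp\sqrt{D/\kappa},\qquad A\asymp\sqrt{N\log N},\qquad A\asymp N^{d/2-q/4}\asymp\sqrt D\,\kappa^{-1/4}.$$

*Lower bound.* Choose $\chi_0\in C_c^\infty((0,1)^q)$ with unit $L^2$ norm, and consider
$$g(x,z)=\sum_ig_i(x)\chi_0(N(z-z_i)).$$
By sufficiency, this submodel is (W) with $\nu$ in place of $n$. Also $\int\delta(g(\cdot,z))^2dz=K^{-1}\sum_i\delta(g_i)^2$. Condition (a) holds in the first case. Since $N^{d-1}/\sqrt\kappa\asymp N^{d-1-q/2}$, condition (b) holds in the other two. For small $c'$, the priors of Proposition 5.4 give functions $g$ that satisfy $(\mathcal H)$.

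*Upper bound.* The average of $g(\cdot,z)$ over the $i$-th cube is observed in white noise of level $\nu^{-1/2}$. We obtain vectors as in (3.1), where $\mu_i$ is the average over this cube of $\mu(z)=c_0\sqrt\nu\,\Pi_Ng(\cdot,z)$. Since $\beta\le1$, we have $\|\mu(z)-\mu_i\|^2\le CA$ on the cube. Hence (6.1) holds with $\nu$ in place of $n$ when $\rho\ge Cr_n$, while $\delta_i^2\le CA$ under the null hypothesis.

In the first two cases $F(K,t)\le CKA$, and $\phi^{(2)}$ succeeds with the present value of $A$. In the third case, averaging the null identity $B(\mu(z),\mu(z))=0$ over the cube gives
$$B(\mu_i,\mu_i)=-K\int_{z_i+[0,1/N]^q}B\big(\mu(z)-\mu_i,\mu(z)-\mu_i\big)\,dz .$$
Thus $\|B(\mu_i,\mu_i)\|\le CA$, so (5.3) holds and Proposition 5.3 applies. □

## 7 Proofs of preliminary results

### 7.1 Proof of Proposition 5.1

Call $a=(a_0,\dots,a_k)\in\mathbb C^{k+1}$ *balanced* if $|a_j|=|a_{k-j}|$ for all $j$. Put $e_k(z)=(1,z,\dots,z^k)$. Let $\mathfrak h(a,b)$ be the Frobenius distance from the matrix $(a_ib_j)$ to the Hankel matrices, those whose entries depend only on $i+j$.

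**Lemma 7.1.** *For each balanced $b\in\mathbb C^{l+1}$ there is a $z$ with $|z|=1$ such that*
$$\|b\|\operatorname{dist}(a,\mathbb Ce_k(z))\le C\,\mathfrak h(a,b)$$
*for all $k\le l$ and all balanced $a\in\mathbb C^{k+1}$. The constant is absolute.*

*Proof.* We may assume $\|a\|=\|b\|=1$ and $1\le k\le l$. For a shift $0\le s\le k$, write
$$a^+=(a_s,\dots,a_k),\qquad a^-=(a_0,\dots,a_{k-s}),\qquad D_a(s,\lambda)=\|a^+-\lambda a^-\|,$$
and similarly for $b$. The vectors $a^\pm$ have equal norms, at least $2^{-1/2}$ if $s\le\lceil k/2\rceil$. For unimodular $\lambda,\tilde\lambda$ and $s+\tilde s\le k$,
$$D_a(s+\tilde s,\lambda\tilde\lambda)\le D_a(s,\lambda)+D_a(\tilde s,\tilde\lambda).\tag{7.1}$$

For $s\le\lceil l/2\rceil$, let $\lambda_s$ minimize $D_b(s,\cdot)$ on the unit circle, and put $\omega(s)=\max_{r\le s}D_b(r,\lambda_r)$. If $s=s_1+\dots+s_p$, then (7.1) gives
$$D_b(s,\lambda_s)\le\sum_j\omega(s_j),\qquad\Big|\lambda_s-\prod_j\lambda_{s_j}\Big|\le3\sum_j\omega(s_j).\tag{7.2}$$

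*Step 1: choice of $z$.* Let $M\le\lceil l/2\rceil$ be maximal with $\omega(M)\le1/48$. If $M=0$, take $z=1$. Otherwise choose $w$ with $w^M=\lambda_M$, and regard $f(s)=\lambda_sw^{-s}$ as a function on $\mathbb Z/M\mathbb Z$. Then
$$|f(s+r)-f(s)f(r)|\le12\,\omega(M)\le1/4.$$
For $s+r\le M$ this follows from (7.2). For $s+r>M$, apply (7.2) to $r=(M-s)+(s+r-M)$ and to $M=s+(M-s)$.

We use the Fourier argument from linearity testing [1]. The mean of $f(s+r)\overline{f(s)f(r)}$ equals $\sum_\gamma|\hat f(\gamma)|^2\overline{\hat f(\gamma)}$, where $\gamma$ runs over the characters. Its modulus is at least $3/4$, so $|\hat f(\gamma)|\ge1/2$ for some $\gamma$. Averaging $(f(s)f(r)-f(s+r))\overline{\gamma(r)}$ over $r$ gives $|f(s)-\gamma(s)|\le24\,\omega(M)$. With $z=w\gamma(1)$, we obtain
$$|\lambda_s-z^s|\le24\,\omega(M)\le1/2,\qquad s\le M.\tag{7.3}$$

*Step 2: the same $z$ works at every scale.* We claim that
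$$|\lambda_s-z^s|\le96\,\omega(s),\qquad1\le s\le\lceil l/2\rceil.\tag{7.4}$$
This is immediate for $s>M$. For $s\le M$, let $\vartheta=|\arg(\lambda_sz^{-s})|$, which we may assume lies in $(0,\pi]$. Put $p=\min(\lfloor M/s\rfloor,\lfloor\pi/\vartheta\rfloor)$. By (7.2) and (7.3),
$$\tfrac2\pi p\vartheta\le|\lambda_s^p-z^{ps}|\le3p\,\omega(s)+24\,\omega(M).$$
If $p=\lfloor M/s\rfloor$, then $\omega(M)\le2p\,\omega(s)$ by (7.2). Otherwise the left side is at least $1$, so the last term is at most half of it. In both cases $\vartheta\le96\,\omega(s)$.

*Step 3: transfer to $a$.* Let $\epsilon=\mathfrak h(a,b)$ and $s\le\lceil k/2\rceil$. A Hankel matrix has equal entries at $(i+s,j)$ and $(i,j+s)$. Therefore
$$\|a^+\otimes b^--a^-\otimes b^+\|\le2\epsilon.$$
Write $\langle b^+,b^-\rangle=r\lambda_s\|b^-\|^2$ and $\operatorname{Re}(\bar\lambda_s\langle a^+,a^-\rangle)=y\|a^-\|^2$, where $0\le r\le1$ and $|y|\le1$. The square of the left side is $2\|a^-\|^2\|b^-\|^2(1-ry)$, so $1-ry\le8\epsilon^2$.

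Since $1-r\le1-ry$ and $1-y\le2(1-ry)$, both $D_b(s,\lambda_s)$ and $D_a(s,\lambda_s)$ are at most $C\epsilon$. In particular $\omega(\lceil k/2\rceil)\le C\epsilon$. Now (7.4) gives $D_a(s,z^s)\le C\epsilon$ for $s\le\lceil k/2\rceil$, and (7.1) extends this to all $s\le k$. The variance identity for the numbers $a_jz^{-j}$ yields
$$\operatorname{dist}(a,\mathbb Ce_k(z))^2=\frac1{k+1}\sum_{s=1}^kD_a(s,z^s)^2\le C\epsilon^2.\qquad\square$$

We now prove the proposition. Put $E=\operatorname{dist}(g\otimes g,\mathcal J)$.

*Expansion on a disk.* We use the following facts from Logan and Shepp [16]. The space $L^2$ of the unit disk is the orthogonal sum of the spaces $\mathcal V_k$ of orthogonal polynomials of degree $k$. If $U_k$ is the Chebyshev polynomial of the second kind, the functions
$$u_{k,\phi}(y)=\pi^{-1/2}U_k(y_1\cos\phi+y_2\sin\phi)$$
span $\mathcal V_k$ and satisfy
$$\langle u_{k,\phi},u_{k,\tilde\phi}\rangle=\frac{\sin((k+1)(\phi-\tilde\phi))}{(k+1)\sin(\phi-\tilde\phi)}.$$
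For fixed $\phi$, they form an orthonormal basis of the single-index functions with that direction.

Comparing inner products shows that $u_{k,\phi}\mapsto(k+1)^{-1/2}e^{-\mathrm ik\phi}e_k(e^{2\mathrm i\phi})$ extends to a real-linear isometry of $\mathcal V_k$ into $\{a:a_{k-j}=\bar a_j\}$. These vectors are balanced and their inner products are real. Under this identification, $u_{k,\phi}\otimes u_{l,\phi}$ is a Hankel matrix.

*One almost invariant direction in each coordinate plane.* Fix $w=(x_3,\dots,x_d)$; there is no such variable if $d=2$. The section of $S$ is a disk of radius $\varrho=\sqrt{1-|w|^2}$. For $\sigma=(w,k)$, let $g_\sigma$ be the component in $\mathcal V_k$ of $y\mapsto\varrho\,g(\varrho y,w)$. With $d\sigma$ denoting integration in $w$ and summation in $k$, we have $\|g\|^2=\int\|g_\sigma\|^2d\sigma$.

All the sections of the functions in $V_\theta$ have a common direction. Thus almost every block $(\sigma,\tilde\sigma)$ of an element of $\mathcal J$ is Hankel, and
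$$E^2\ge\iint\mathfrak h(g_\sigma,g_{\tilde\sigma})^2\,d\sigma\,d\tilde\sigma.\tag{7.5}$$

Let $\mathcal A_v$ be the projector on the functions that are constant along the chords parallel to $v$. Put
$$\Delta=\inf_\phi\int\operatorname{dist}(g_\sigma,\mathbb Ru_{k,\phi})^2d\sigma=\min_v\|g-\mathcal A_vg\|^2,$$
where $v$ runs over the unit vectors of the $(x_1,x_2)$-plane. Suppose that $\Delta>0$, and let $l_0$ be the largest integer with $\int_{k\ge l_0}\|g_\sigma\|^2d\sigma\ge\Delta/2$. For $l\ge l_0$ and every $\phi$,
$$\int_{k\le l}\operatorname{dist}(g_\sigma,\mathbb Ru_{k,\phi})^2d\sigma\ge\Delta-\int_{k>l}\|g_\sigma\|^2d\sigma\ge\Delta/2.$$
For each $\tilde\sigma=(\tilde w,l)$ with $l\ge l_0$, Lemma 7.1 with $b=g_{\tilde\sigma}$ therefore gives
$$\|g_{\tilde\sigma}\|^2\Delta/2\le C\int\mathfrak h(g_\sigma,g_{\tilde\sigma})^2d\sigma.$$
Integrating over these $\tilde\sigma$ and using (7.5), we get $\Delta^2\le CE^2$. The same argument applies to every coordinate plane. Hence the plane $(x_i,x_j)$ contains a unit vector $v_{ij}$ with
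$$\|g-\mathcal A_{v_{ij}}g\|^2\le CE.\tag{7.6}$$

*Combining the directions.* Every two-dimensional subspace of $\mathbb R^d$ projects onto some coordinate plane, so it cannot be orthogonal to all the $v_{ij}$. These vectors thus span a space of dimension at least $d-1$. By compactness of the set of possible families $(v_{ij})$, some $d-1$ of them, say $v_1,\dots,v_{d-1}$, have Gram determinant at least $c_d>0$. Let $\theta\in\Theta$ be orthogonal to them.

Nečas' inequality [19] states that $\|f-\bar f\|_{L^2}\le C\|\nabla f\|_{H^{-1}}$ on a bounded connected Lipschitz domain, where $\bar f$ is the mean of $f$. Apply it to each section of $S$ orthogonal to $\theta$, rescaled to unit radius. On such a section, each component of $\nabla g$ is a combination of the $\partial_{v_j}g$ with bounded coefficients. Moreover,
$$\|\partial_{v_j}g\|_{H^{-1}}=\|\partial_{v_j}(g-\mathcal A_{v_j}g)\|_{H^{-1}}\le\|g-\mathcal A_{v_j}g\|_{L^2}.$$
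The resulting inequality between $L^2$ norms is invariant under scaling. Integrating its square over the sections and using (7.6) gives
$$\|g-P_\theta g\|^2\le C\sum_j\|g-\mathcal A_{v_j}g\|^2\le CE.\qquad\square$$

### 7.2 Proof of Proposition 5.2

Let $\xi$ be standard Gaussian, $P$ a projector of rank $p$, and $v$ a fixed vector. Each of the inequalities
$$\big|\|P\xi\|^2-p\big|\le2\sqrt{py}+2y,\qquad2|\langle v,\xi\rangle|\le\|v\|^2/2+4y\tag{7.7}$$
holds with probability at least $1-2e^{-y}$. For the first, see Laurent and Massart [13].

A plane rotation of angle $\vartheta$ acts unitarily on $\mathcal P_N$, with eigenvalues $e^{\mathrm ij\vartheta}$, $|j|\le N$. Hence $\|P_\theta-P_{\tilde\theta}\|\le CN|\theta-\tilde\theta|$ on $\mathcal P_N$, and
$$\min_{\theta\in\Theta_0}\|(I-P_\theta)\mu_i\|\le\delta_i+C.$$

Concatenate the responses in $J$. Let $P$ run over the projectors $\bigoplus_{i\in J}P_{\theta_i}$ with $\theta_i\in\Theta_0$. They all have rank $p=k(N+1)$. Put $r_P=\|(I-P)\mu\|$ and $y=x+k\log|\Theta_0|$. With probability at least $1-4e^{-x}$, (7.7) holds for all $P$, with $\xi=\xi^{(0)}$ and $v=(I-P)\mu$. On this event,
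$$\Big|\|(I-P)Z^{(0)}\|^2-\|\xi^{(0)}\|^2+p-r_P^2\Big|\le r_P^2/2+2\sqrt{py}+6y.$$
The minimizer $\hat P=\bigoplus_iP_{\hat\theta_i}$ therefore satisfies
$$\sum_{i\in J}\delta_i^2\le r_{\hat P}^2\le3\sum_{i\in J}(\delta_i+C)^2+8\sqrt{py}+24y.\tag{7.8}$$
For $k=1$, the identity $\|\hat\mu_i-\mu_i\|^2=r_{\hat P}^2+\|\hat P\xi^{(0)}\|^2$ gives (5.2).

Next condition on $Z^{(0)}$ and apply (7.7) to $\xi^{(1)}$ and $I-\hat P$. With probability at least $1-4e^{-x}$,
$$\Big|\sum_{i\in J}T_i-r_{\hat P}^2\Big|\le r_{\hat P}^2/2+2\sqrt{kDx}+6x.$$
Together with (7.8), this proves (5.1). □

### 7.3 Proof of Proposition 5.3

*Moments for one response.* Drop the index $i$ and put
$$v=(1+\|\mu-\hat\mu\|/s)^2,\qquad h=\|GB(\mu,\mu)\|^2=\mathbb E(H\mid Z^{(0)}).$$
Since $d\ge2$, we have $N+\ell\le Cs^2$. Thus (5.2) gives
$$\mathbb Ev^2\le C(1+\delta^4/D),\qquad\mathbb P\{s^2v\le C(s^2+\delta^2)\}\ge1/2.\tag{7.9}$$

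We have $\|G\|\le1/s$ and $\|G\Lambda\|\le1$. Hence $GB(\mu,\cdot)$ has norm at most $\sqrt v$ on $\mathcal P_N$. The centred part of $GB(Z^{(2)},Z^{(3)})$ is the sum of the uncorrelated terms
$$GB(\mu,\xi^{(2)}+\xi^{(3)})\qquad\text{and}\qquad GB(\xi^{(2)},\xi^{(3)}).$$
Their covariances have norms at most $2v$ and $s^{-2}$, and ranks at most $D$ and $D^2$. The total covariance $\Xi$ therefore has operator norm at most $3v$ and Hilbert–Schmidt norm at most $3v\sqrt D$. It follows that
$$\operatorname{Var}(H\mid Z^{(0)})\le2h\|\Xi\|+\|\Xi\|_{HS}^2\le6vh+9Dv^2.\tag{7.10}$$

Write $\mu=\mu^0+e$, with $\mu^0\in\mathcal P_N$ single-index and $\|e\|=\delta$. Then $B(\mu,\mu)=2B(\mu,e)-B(e,e)$, so
$$\sqrt h\le\min\big\{2\sqrt v\,\delta+\delta^2/s,\ \|B(\mu,\mu)\|/s\big\}.\tag{7.11}$$

To bound $h$ from below, put $y=G^2B(\mu,\mu)$ and $f=\Lambda^*y$. Then $B(\mu,\mu)=s^2y+B(\hat\mu,f)$ and $h=s^2\|y\|^2+\|f\|^2$. Consequently
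$$B(\mu-f/2,\mu-f/2)=s^2y-B(\mu-\hat\mu,f)+B(f,f)/4$$
has norm at most $s\sqrt{vh}+h/4$. Proposition 5.1 gives
$$\delta^2\le2\delta(\mu-f/2)^2+h/2\le C(s\sqrt{vh}+h).$$
By (7.9), with probability at least $1/2$,
$$h\ge c\,w(\delta^2),\qquad\text{where }w(x)=x^2/(s^2+x).\tag{7.12}$$

*The first condition in (3.3).* Take $x=t\log(e^2\kappa)$. Then $\binom Kte^{-x}\le e^{-t}$ and $F(t,x)\le Ct\sqrt{D\kappa}$. By (5.1) and a union bound, we can choose $C_2$ so that this condition has probability at most $8e^{-t}$ under (5.3). There is then a constant $C_4$ such that it has probability at least $1-8e^{-t}$ whenever
$$\max_{|J|=t}\sum_{i\in J}\delta_i^2\ge C_4t\sqrt{D\kappa}.\tag{7.13}$$

*First-type error.* We use the inequality $e^{\operatorname{clip}(x)}\le1+x+x^2$, in the manner of Catoni [2]. Under (5.3), the bound (7.11) gives $h\le Cv\sqrt{D/\kappa}$. By (7.9) and (7.10), $\mathbb EH_i\le C\sqrt{D/\kappa}$ and $\mathbb EH_i^2\le CD$. For any $c_3\le1$, independence gives
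$$\mathbb E\exp\Big(\sum_i\operatorname{clip}(\lambda H_i)\Big)\le(1+C/\kappa)^K\le e^{Ct}.$$
Choose $C_3=C+1$. The total probability of rejection is at most $9e^{-t}\le\alpha$.

*Second-type error.* We first show that
$$\mathbb E\big(e^{-\operatorname{clip}(\lambda H)}\mid Z^{(0)}\big)\le1-\tfrac1{10}\min(1,\lambda h)+C\lambda^2Dv^2.\tag{7.14}$$
If $\lambda h\le1/2$, use $e^{-\operatorname{clip}(x)}\le1-x+x^2$, (7.10) and $6vh\le h^2/2+18v^2$. The left side is then at most $1-\lambda h/4+27\lambda^2Dv^2$.

If $\lambda h>1/2$, Chebyshev's inequality bounds the conditional probability of $\{\lambda H<1/4\}$ by $48\lambda v+144\lambda^2Dv^2$. The left side of (7.14) is then at most
$$e^{-1/4}+C(\lambda v+\lambda^2Dv^2)\le0.9+C'\lambda^2Dv^2.$$
This proves (7.14).

We may assume that (7.13) fails. Let $J$ index the $t$ largest $\delta_i$. Then $\delta_i^2\le C_4\sqrt{D\kappa}$ for $i\notin J$. If $C^*\ge2C_4$, we also have
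$$K^{-1}\sum_{i\notin J}\delta_i^2\ge\tfrac12C^*s^2\kappa^{-1/4}.\tag{7.15}$$
For $i\notin J$ we have $\lambda(s^2+\delta_i^2)\le c_3(1+C_4)$, and hence $\lambda^2\delta_i^4\le c_3(1+C_4)\lambda w(\delta_i^2)$. Fix $c_3$ small enough. Then (7.9), (7.12) and (7.14) yield
$$\mathbb Ee^{-\operatorname{clip}(\lambda H_i)}\le\exp\big(-c\lambda w(\delta_i^2)+C/\kappa\big),\qquad i\notin J.$$

The function $w$ is convex and increasing, and $w(0)=0$. For $C^*\ge2$, (7.15) and Jensen's inequality give
$$\lambda\sum_{i\notin J}w(\delta_i^2)\ge\tfrac12C^*\lambda K\,w(s^2\kappa^{-1/4})\ge c_3C^*t/4.$$
Each response in $J$ contributes a factor of at most $e$. Therefore
$$\mathbb P\Big\{\sum_i\operatorname{clip}(\lambda H_i)\le C_3t\Big\}\le\exp\big((C_3+1+C-cc_3C^*/4)t\big),$$
which is at most $e^{-t}$ for large $C^*$. □

### 7.4 Proof of Proposition 5.4

Put $a=c_*N^{-\beta}$, where $c_*\le1$ is a small constant. We construct a prior on $(H_0)$ and a second prior that gives mass at least $0.9$ to $(H_1)$ with $\rho=ca$. Their mixtures will satisfy
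$$1+\chi^2(\mathbb Q_1,\mathbb Q_0)\le e^{t/20}.\tag{7.16}$$
This suffices. Indeed $t\le5\log(1/\alpha)$, so the Cauchy–Schwarz inequality bounds the $\mathbb Q_1$-probability of rejection of a level $\alpha$ test by $\alpha^{3/8}<0.6$. Its second-type error is then at least $0.3$. For small $c_*$, the derivative bounds and $(\mathcal H)$ follow directly from the formulas below.

**Case (a).** We use the random signs of Ingster [10]. Let $\chi$ be a nonzero smooth radial function supported in the interior of $S$, so that $\delta(\chi)>0$. Choose $\asymp N^d$ disjoint balls in $S$, with radius $1/N$ and centres $x_j$. The null prior is concentrated at zero. Under the second prior,
$$g_i(x)=a\sum_j\epsilon_{ij}\chi(N(x-x_j)),$$
with independent uniform signs. A single-index function remains single-index on each small ball. Summing over the balls gives $\delta(g_i)\ge ca$.

By (5.4) and $\log\cosh y\le\min(y,y^2)$ for $y\ge0$,
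$$\log\big(1+\chi^2(\mathbb Q_1,\mathbb Q_0)\big)\le Cc_*^2K\min(A,A^2N^{-d})\le Cc_*^2t.$$
This proves (7.16).

The same functions give the term $\eta_n$ of Theorem 4.1. Take $N=2n^{1/d}$ and centre the balls at vertices of the subcubes. The $g_i$ then vanish at all design points, so $\mathbb Q_1=\mathbb Q_0$.

**Case (b).** Now let $\chi\in C_c^\infty(0,1)$ be nonzero, with vanishing moments of all orders below $d$. Define
$$R(x)=a\sum_{j\in\mathbb Z}\epsilon_j\chi(N\theta\cdot x-j-\zeta).$$
The signs $\epsilon_j$, the direction $\theta\in\Theta$ and the shift $\zeta\in[0,1]$ are independent and uniform. This is a turning bands field in the sense of Matheron [18]. Let $\tilde R$ be an independent copy, with direction $\tilde\theta$. Independently for each response, draw
$$g_i=\begin{cases}0&\text{with probability }1/2\\R&\text{with probability }1/2\end{cases}\quad\text{under the null prior},$$
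$$g_i=\begin{cases}0&\text{with probability }3/4\\R+\tilde R&\text{with probability }1/4\end{cases}\quad\text{under the second prior}.$$
Matching moments between two priors is a standard device [14]. These weights cancel, at every order, the terms that involve only one direction.

*Separation.* Since $\mathbb E(\theta\cdot\tilde\theta)^2=1/d\le1/2$, the event $(\theta\cdot\tilde\theta)^2\le3/4$ has probability at least $1/3$. On this event, restrict $(R+\tilde R)/a$ to a ball of radius $2/N$ and rescale it to $S$. The result has the form
$$f_1(2\theta\cdot y)+f_2(2\tilde\theta\cdot y),$$
where neither $f_1$ nor $f_2$ is affine on $(-2,2)$. These functions lie in a compact family, indexed by the two directions, two shifts in $[0,1]$ and finitely many signs.

No member of the family is single-index. Otherwise its derivative would vanish along some nonzero $v\in\operatorname{span}(\theta,\tilde\theta)$. Differentiating once more would give $(\theta\cdot v)f_1''=(\tilde\theta\cdot v)f_2''=0$, and so $v=0$.

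Thus $\delta$ is bounded below on the family. Summing over $\asymp N^d$ disjoint balls gives $\delta(R+\tilde R)\ge ca$. Each response is separated in this way with probability at least $1/12$. Since $K\ge\kappa\ge K_0$, at least $K/24$ responses are separated with probability at least $0.9$, provided $K_0$ is large.

*Cancellation.* For one response, let $\mathcal L_1$ and $\mathcal L_2$ be the averages of $\mathcal L_R$ and $\mathcal L_{R+\tilde R}$. The two mixture densities are $(1+\mathcal L_1)/2\ge1/2$ and $(3+\mathcal L_2)/4$. Their divergence $\chi_1^2$ is therefore at most $\frac18\mathbb E_0(1-2\mathcal L_1+\mathcal L_2)^2$.

Put $\mathfrak m_r=\mathbb ER^{\otimes r}$, with tensor norms taken over $L^2(\Omega)$. Expanding (5.4) gives
$$\mathbb E_0(1-2\mathcal L_1+\mathcal L_2)^2=\sum_{r\ge1}\frac1{r!}\big\|\mathbb E(R+\tilde R)^{\otimes r}-2\mathfrak m_r\big\|^2.$$
The pure terms $R^{\otimes r}$ and $\tilde R^{\otimes r}$ cancel. By the Cauchy–Schwarz inequality, the squared norm is at most
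$$2^r\sum_{0<j<r}\binom rj\|\mathfrak m_j\|^2\|\mathfrak m_{r-j}\|^2.$$
Since $\|\mathfrak m_j\|^2=\mathbb E\langle R,\tilde R\rangle_\Omega^j$, we obtain
$$\chi_1^2\le\tfrac18\big(\mathbb Ee^{2\langle R,\tilde R\rangle_\Omega}-1\big)^2.\tag{7.17}$$

*The exponential moment.* Given the directions and shifts, write $\langle R,\tilde R\rangle_\Omega=\epsilon^\top\Gamma\tilde\epsilon$. At most $CN$ summands of $R$ are nonzero on $\mathcal X$. They are supported on disjoint slabs, each of $\Omega$-measure at most $C\nu/N$. Hence
$$\|\Gamma\|\le Cc_*^2A/N,\qquad4\|\Gamma\|_{HS}^2\le y:=C_5c_*^4A^2/N$$
for a constant $C_5$. Condition (b) implies $A\le CN$, so $\|\Gamma\|\le1/4$ for small $c_*$. The inequality $\cosh x\le e^{x^2/2}$ lets us replace each vector of signs in turn by a standard Gaussian vector. This gives
$$\mathbb E_{\epsilon,\tilde\epsilon}\,e^{2\epsilon^\top\Gamma\tilde\epsilon}\le\det(I-4\Gamma\Gamma^\top)^{-1/2}\le e^{4\|\Gamma\|_{HS}^2}.$$

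Let $\gamma(u)=\int\chi(u+v)\chi(v)\,dv$. Then
$$\mathbb ER(x)R(\tilde x)=a^2\,\mathbb E\gamma(N|x-\tilde x|\theta_1).$$
The function $\gamma$ is supported in $[-1,1]$ and its moments of order below $d$ vanish. The density of the coordinate $\theta_1$ is smooth on $[-1/2,1/2]$. Its Taylor expansion gives $|\mathbb E\gamma(r\theta_1)|\le C(1+r)^{-d-1}$. By the condition on $\Omega$,
$$\mathbb E\|\Gamma\|_{HS}^2=\iint\big(\mathbb ER(x)R(\tilde x)\big)^2\,d\Omega(x)\,d\Omega(\tilde x)\le Cc_*^4A^2N^{-d}.$$
Convexity of the exponential on $[0,y]$ now yields
$$0\le\mathbb Ee^{2\langle R,\tilde R\rangle_\Omega}-1\le\frac{4\,\mathbb E\|\Gamma\|_{HS}^2}{y}(e^y-1)\le CN^{1-d}(e^y-1).$$
By (b), $y\le Cc_*^4\log(1+N^{d-1}/\sqrt\kappa)$. For small $c_*$, Bernoulli's inequality gives $e^y-1\le Cc_*^4N^{d-1}/\sqrt\kappa$. Thus (7.17) implies $\chi_1^2\le Cc_*^8/\kappa$, and
$$1+\chi^2(\mathbb Q_1,\mathbb Q_0)=(1+\chi_1^2)^K\le e^{Cc_*^8t}.$$
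This proves (7.16) for small $c_*$. □

## 8 Conclusion

On a ball and in Gaussian white noise, unknown directions leave the testing rate unchanged as long as the number of responses is $O(\kappa_n\log(1/\alpha))$, and no further. Beyond that point the rate first stalls, and then improves only through $nK^{1/4}$ instead of $nK^{1/2}$. For $\beta\le1$, the same analysis gives the exact rate for a direction that varies with any fixed number of covariates.

We have not determined the logarithmic factor for $\kappa=M_n^{2-o(1)}$ below $M_n^2$, nor the rate for $\kappa\ge M_n^2$ on grids that violate the condition of Theorem 4.2. The upper bounds on other domains, and those of Theorem 4.3 for $\beta>1$, also remain open.
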